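# Light Unbalanced Optimal Transport under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The U-LightOT solver of Gazdieva, Asadulaev, Burnaev and Korotin learns unbalanced entropic optimal transport (UEOT) plans with two Gaussian mixtures, of $K$ and $L$ components. Its approximation and generalization guarantees assume compact supports. We determine how far this assumption can be relaxed.

For measures with finite second moments and entropy, and penalties with finite conjugates, either the approximation error can be made arbitrarily small or the population objective is $+\infty$ at every pair of finite mixtures. A geometric condition on the heavy-tailed directions of the two measures decides which case holds.

We then study near-global minimizers of the empirical objective with Kullback–Leibler (KL) penalties and $N$ samples. Suppose that both densities have power tails of the same index and that the UEOT value is finite. For every fixed $K=L$, the $L^1$ error **grows** as an explicit power of $N$, and the learned conditional plan converges to the identity map plus noise. The number of components needed for consistency is $\log\log N/\log\Lambda+O(1)$, for an explicit $\Lambda$. For Laplace-type tails it is $\log^*N+O(1)$.

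## 1 Introduction

Unbalanced optimal transport replaces marginal constraints with penalties [2, 3]. It is meant for data with outliers or mismatched class proportions. Gazdieva et al. [1] proposed a lightweight solver for its entropic version, building on the balanced solver LightSB [4]. One Gaussian mixture describes the conditional plan. A second mixture, unnecessary in the balanced case, describes the first marginal.

Three results support the solver. The excess objective bounds the KL error of the plan [1, Theorem 4.1]. The estimation error is $O(N^{-1/2})$ [1, Proposition 4.2]. Mixtures with scalar covariances are universal approximators [1, Theorem 4.3]. The last two results assume compactly supported measures.

A method intended for outliers invites the question of whether this assumption matters. For approximation in the balanced problem, it does not. In the unbalanced problem, the two marginal penalties can impose incompatible conditions on the tails of the mixtures.

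**Contributions.**

- We give a necessary and sufficient condition for universal approximation, covering scalar, diagonal and full covariances and all penalties with finite conjugates (§4.1).
- For KL penalties and power tails, we find exactly when the UEOT value is finite. In that range, we find the exact exponent at which the error of the empirical minimizer grows for fixed $K\ge L$. For $K=L$, we prove that transport disappears in the limit (§4.2).
- For KL penalties and power or stretched exponential tails, we locate the number of components needed for consistency within a bounded window (§4.3).

**Notations.** We write $\mathcal P_{2,ac}$ for the absolutely continuous probability measures on $\mathbb R^d$ with finite second moment and entropy, and identify measures with densities. The marginals of $\gamma$ are $\gamma_x,\gamma_y$. For positive measures, $\mathrm{KL}(\gamma\|\gamma')=\int(\gamma\log\frac{\gamma}{\gamma'}-\gamma+\gamma')$. We set
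$$G(x,y)=e^{-\|x-y\|^2/2\varepsilon},\qquad Gb(x)=\int G(x,y)b(y)\,dy.$$
For a set $U$ of unit vectors, $\mathrm{cone}(U)=\{te:t>0,\ e\in U\}$. The iterated logarithm $\log^*N$ counts the logarithms needed to bring $N$ to at most 1. Positive constants $c,C$ may change between lines and never depend on $N$.

## 2 Background

**Unbalanced EOT.** Fix $p,q\in\mathcal P_{2,ac}$ and $\varepsilon>0$. Let $f_1,f_2$ be convex, lower semicontinuous and nonnegative, vanishing only at 1. The problem in [1] is to minimize
$$\int\Big(\tfrac12\|x-y\|^2+\varepsilon\log\gamma-\varepsilon\Big)d\gamma+D_{f_1}(\gamma_x\|p)+D_{f_2}(\gamma_y\|q)\tag{1}$$
over finite nonnegative measures with finite second moment. Here $D_f(\gamma_x\|p)=\int f(\gamma_x/p)\,dp$ if $\gamma_x\ll p$, and is $+\infty$ otherwise.

We assume that the conjugates $\overline f_i$ are **finite and non-decreasing**. This covers the KL and $\chi^2$ penalties and the balanced case $\overline f_i(t)=t$. In all cases $\overline f_i(t)\ge t$.

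**Dual form.** Measurable potentials $\phi,\psi:\mathbb R^d\to[-\infty,\infty)$ define a plan $\gamma=e^{\phi(x)/\varepsilon}G(x,y)e^{\psi(y)/\varepsilon}$ and a loss
$$\mathcal L=\int\overline f_1(-\phi)\,dp+\int\overline f_2(-\psi)\,dq+\varepsilon\|\gamma\|_1.\tag{2}$$
The loss is $+\infty$ if any integrand has a non-integrable positive part. Its infimum over all potentials is $\mathcal L^*$. Weak duality with the plan $p\otimes q$ gives $\mathcal L^*>-\infty$.

We also write the loss as $\mathcal L(u,b)$, using the variables $u=\gamma_x$ and $b=e^{\psi/\varepsilon}$. Then $\phi=\varepsilon\log(u/Gb)$ and $\|\gamma\|_1=\|u\|_1$.

**The light solver.** U-LightOT takes positive weights $\alpha_k,\beta_l$ and sets
$$b(y)=e^{\|y\|^2/2\varepsilon}\sum_{k=1}^K\alpha_k\mathcal N(y|r_k,\varepsilon S_k),\qquad u(x)=\sum_{l=1}^L\beta_l\mathcal N(x|m_l,\varepsilon\Sigma_l).\tag{3}$$
We call this a *mixture pair*. Gaussian integration gives
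$$Gb(x)=\sum_{k=1}^K\alpha_k\exp\frac{x^T(S_k-I)x+2r_k^Tx}{2\varepsilon},\tag{4}$$
and $\gamma(\cdot|x)$ is a mixture of the laws $\mathcal N(r_k+S_kx,\varepsilon S_k)$.

The positive definite matrices $S_k,\Sigma_l$ belong to a fixed linear space $\mathcal S\ni I$ of symmetric matrices. The approximation theorem of [1] uses scalar matrices, and its implementation uses diagonal ones.

**KL penalties.** All statistical results below take $D_{f_1}=D_{f_2}=\tau\mathrm{KL}$ with $\tau>0$. Put $\lambda=2\tau+\varepsilon$, $A=e^{-\phi/\tau}$ and $B=e^{-\psi/\tau}$. Then
$$\mathcal J:=\mathcal L+2\tau=\tau\int A\,dp+\tau\int B\,dq+\varepsilon\|u\|_1.\tag{5}$$
If $\mathcal J^*=\inf\mathcal J$ is finite, it is attained and determines a unique *UEOT plan* $\gamma^*$ (Lemma A.2).

**Learning setup.** We observe $N$ independent samples from each of $p$ and $q$. Replacing the two integrals in (5) with sample averages gives $\widehat{\mathcal J}$. A *fit* is a mixture pair whose empirical loss is within $1/N$ of the infimum over (3), for the given $K,L,\mathcal S$. No bounds are imposed on its parameters. Its plan is $\widehat\gamma$.

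## 3 Related Work

**Approximation by mixtures.** The closest results are the compact-support theorems of [1] and [4]. For the balanced problem, [5] obtains an approximation rate when both marginals are Gaussian mixtures. Nguyen [6] studies KL approximation of a single density, where a finite second moment is necessary and, on suitable classes, sufficient. These works do not encounter the conflict between two penalties that underlies our criterion.

**Statistical guarantees.** Andrade, Peyré and Poon [7] bound the error of empirical UEOT couplings on compact spaces, with entropy relative to $p\otimes q$. Ponnoprat, Isobe and Imaizumi [8] give minimax rates for unregularized unbalanced transport on bounded domains. Puchkin et al. [9] prove fast rates for learning balanced potentials. We know of no earlier lower bound for U-LightOT on heavy-tailed data.

**Borrowed ideas.** Adding a broad component of small weight is the defensive mixture device of [10]. Our compactness and truncation arguments adapt classical ideas from likelihood theory [11, 12]. Gaussians of growing widths are a known way to resolve algebraic tails [13]. A recursion like ours for the widths produces $\log\log$ thresholds in batched bandits [14].

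## 4 Limits of the Light Solver

We state the results here and prove them in Appendix A.

### 4.1 An Exact Criterion for Universal Approximation

Call a unit vector $e$ *heavy* for $p$ if
$$\int_{\mathrm{cone}(U)}\overline f_1(a\|x\|^2)\,dp=\infty$$
for every $a>0$ and every neighborhood $U$ of $e$ in the sphere. The heavy directions form a compact set $H_p$. Define $H_q$ in the same way using $\overline f_2$.

For KL penalties, $H_p$ is empty exactly when $p$ is sub-Gaussian. For $\chi^2$ penalties, it is empty exactly when $p$ has a finite fourth moment. In the balanced case it is always empty.

We call $(p,q)$ **$\mathcal S$-separated** if, for each $e\in H_q$, some $T\in\mathcal S$ satisfies $e^TTe>x^TTx$ for all $x\in H_p$.

**Theorem 1 (Zero–infinity law).** *Let $p,q\in\mathcal P_{2,ac}$, with penalties as in §2.*

*(a) If $(p,q)$ is $\mathcal S$-separated, then $\mathcal L^*$ is finite and equals the infimum of $\mathcal L$ over mixture pairs of all sizes.*

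*(b) Otherwise, $\mathcal L=+\infty$ at every mixture pair.*

Writing $e^{\circ2}=(e_1^2,\dots,e_d^2)$, the condition takes the following forms.

| Covariances | Universal approximation holds if and only if |
|---|---|
| Scalar | $H_p=\varnothing$ or $H_q=\varnothing$ |
| Diagonal | $e^{\circ2}\notin\mathrm{conv}\{x^{\circ2}:x\in H_p\}$ for every $e\in H_q$ |
| Full | $H_q\cap(H_p\cup-H_p)=\varnothing$ |

The diagonal case follows by hyperplane separation, and the full case by taking $T=ee^T$.

Thus, with KL penalties, the scalar-covariance conclusion of [1, Theorem 4.3] holds **exactly when at least one measure is sub-Gaussian**. In the balanced case, the approximation error vanishes on all of $\mathcal P_{2,ac}$.

The obstruction is already visible for $d=K=L=1$. A heavy target requires $S\ge1$, while a heavy source requires $S+\Sigma^{-1}\le1$.

The empirical loss is always finite, so one might hope that part (b) has no effect on the fit. In fact the same criterion governs its behavior.

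**Theorem 2 (The criterion governs the fit).** *Take KL penalties.*

*(a) If $(p,q)$ is $\mathcal S$-separated, and $K_N,L_N\to\infty$ with $K_N,L_N\le N^{1/5}$, then $\|\widehat\gamma-\gamma^*\|_1\to0$ in probability.*

*(b) Otherwise, $\|\widehat\gamma\|_1\to\infty$ in probability for all fixed $K,L$.*

### 4.2 Power Tails and a Fixed Number of Components

We consider two models, with bounds holding on all of $\mathbb R^d$:

- **(P)** $c(1+\|x\|)^{-d-\nu}\le p(x),q(x)\le C(1+\|x\|)^{-d-\nu}$, where $\nu>2$.
- **(E)** $ce^{-C\|x\|^\kappa}\le p(x),q(x)\le Ce^{-c\|x\|^\kappa}$, where $0<\kappa<2$.

They include Student and Laplace distributions, respectively. In both, every direction is heavy for KL penalties. Under (P), set
$$\Lambda=\frac{2\tau\nu}{\varepsilon d}.$$

**Proposition 3 (Existence of the plan).** *Take KL penalties. Under (E), or under (P) with $\Lambda>1$, we have $\mathcal J^*<\infty$. Under (P) with $\Lambda\le1$, the infimum of (1) is $-\infty$.*

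Consequently, the existence statement in [1, §2], made for all $p,q\in\mathcal P_{2,ac}$, needs a further assumption when $\varepsilon d>4\tau$. The compactly supported case is unaffected.

**Theorem 4 (Growth of the error and collapse of transport).** *Take KL penalties and assume (P) with $\Lambda>1$. Fix $K,L,\mathcal S$, and put*
$$\rho_L=\frac{2\tau}{2\tau+\varepsilon}\cdot\frac1{\Lambda+\Lambda^2+\dots+\Lambda^L}.$$
*Every sequence of fits has the following properties, in probability as $N\to\infty$.*

*(a) Both $\mathrm{KL}(\gamma^*\|\widehat\gamma)$ and $\|\widehat\gamma-\gamma^*\|_1$ are at least $N^{\rho_L-o(1)}$.*

*(b) If $K\ge L$, then $\|\widehat\gamma-\gamma^*\|_1=N^{\rho_L+o(1)}$. After both plans are normalized to unit mass, their total variation distance tends to 1.*

*(c) If $K=L$, then $\widehat S_k\to I$ and $\widehat r_k\to0$ for every $k$. Hence $\widehat\gamma(\cdot|x)\to\mathcal N(x,\varepsilon I)$ in total variation for every $x$.*

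The limit in (c) does not depend on $p$ or $q$. The true conditional plan can have this form only if $b^*$ is constant, which by Lemma A.2 forces $q\propto p^{\tau/(\tau+\varepsilon)}*\mathcal N(0,\varepsilon I)$.

The mechanism is as follows. The marginal $u$ must cover the sample out to radius about $N^{1/\nu}$. At bounded loss, a component of width $\sigma$ can be followed by one of width at most about $\sigma^\Lambda$. With $L$ fixed, larger jumps are unavoidable, and they require a growing loss. For $K=L$, the cheapest arrangement uses every component for this purpose.

### 4.3 The Number of Components Needed for Consistency

Put $\ell(N)=\log\log N/\log\Lambda$ under (P), and $\ell(N)=\log^*N$ under (E).

**Theorem 5 (Sharp threshold).** *Take KL penalties. Assume (E), or (P) with $\Lambda>1$. Let $\mathcal S$ be arbitrary and $K_N,L_N\le N^{1/5}$.*

*(a) If $L_N-\ell(N)\to-\infty$, then $\|\widehat\gamma-\gamma^*\|_1$ and $\mathrm{KL}(\gamma^*\|\widehat\gamma)$ tend to infinity in probability.*

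*(b) If $\min(K_N,L_N)-\ell(N)\to+\infty$, then $\|\widehat\gamma-\gamma^*\|_1\to0$ in probability.*

In (b), the fit is consistent although its population objective is $+\infty$ for every $N$. An argument through the excess population objective, as in [1, §4.4], therefore cannot prove it.

## 5 Examples

All three examples use KL penalties.

**Small contamination.** Take any two finite Gaussian mixtures, such as those in [1, §5.1]. They are sub-Gaussian, so Theorem 2(a) applies. Now mix an arbitrarily small amount of a Student distribution into both, with any $\nu>\max(2,\varepsilon d/2\tau)$. Model (P) holds. For every fixed $K=L$, the fitted conditional plan converges to $\mathcal N(x,\varepsilon I)$, however far apart the original mixtures are.

**The direction of transport matters.** In $\mathbb R^2$, let $p_e$ be the law of $\xi+We$, with $\xi$ standard Gaussian and $W$ an independent exponential variable. Its only heavy direction is $e$. Take $p=\frac12(p_{(1,0)}+p_{(0,1)})$ and $q=p_{(1,1)/\sqrt2}$. With diagonal covariances, the objective is identically infinite from $p$ to $q$, but universal approximation holds from $q$ to $p$. Full covariances work in both directions, and scalar ones in neither.

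**Sizes of the constants.** Take $d=512$ and parameter values from the ablation study of [1]. For $\varepsilon=1$ and $\tau=10$, problem (1) is unbounded below under (P) whenever $\nu\le25.6$. For $\varepsilon=0.5$, $\tau=50$ and $\nu=5$, we get $\rho_1\approx0.51$, $\rho_2\approx0.17$ and $\rho_{10}\approx6\cdot10^{-4}$.

## 6 Discussion

**Potential impact.** Theorem 1 gives the exact scope of the solver's approximation guarantee. Outside that scope, more data can make a model of fixed size worse. In the two tail models, a very slowly growing number of components restores consistency.

**Limitations.** The statistical results concern near-global minimizers with equal KL penalties and equal sample sizes, at fixed $d,\varepsilon,\tau$. They do not describe early-stopped gradient descent. Since $\rho_L$ decreases geometrically, the collapse may require astronomical sample sizes when $\Lambda^L$ is large. We make no claim that it affects the experiments of [1].

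## A Proofs

### A.1 Proof of Theorem 1

Call $(u_0,b_0)$ an *envelope* if $u_0$ is positive and integrable, $Gb_0$ is finite, $b_0$ dominates a one-component function $b$ from (3), and its potentials satisfy
$$\int\overline f_1(M-\phi_0)^+dp+\int\overline f_2(M-\psi_0)^+dq<\infty\quad\text{for all }M\in\mathbb R.\tag{6}$$

**Lemma A.1.** *Given an envelope and $\delta>0$, there are $\eta>0$ and a mixture pair $(u',b')$ with scalar covariances such that $Gb'\le C\,Gb_0$ and*
$$\mathcal L(u'+\eta u_0,\ b'+\eta b_0)<\mathcal L^*+\delta.$$

*Proof.* The envelope shows that $\mathcal L^*<\infty$. Choose potentials with loss below $\mathcal L^*+\delta$, and let $(u,b)$ be their variables. Finite loss implies $0<u,Gb<\infty$ $p$-almost everywhere.

We make three modifications. Each preserves the strict bound by the reverse Fatou lemma, because the integrands converge almost everywhere and have an integrable upper bound.

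*Step 1.* Replace $(u,b)$ with $(u+\eta u_0,b+\eta b_0)$ for small $\eta$. Domination as $\eta\to0$ follows from $b+\eta b_0\ge b$ and
$$\frac{Gb+\eta Gb_0}{u+\eta u_0}\le\max\Big(\frac{Gb}{u},\frac{Gb_0}{u_0}\Big).$$
Fix this $\eta$.

*Step 2.* Replace $b$ with $b\,\mathbf 1\{\|y\|\le R,\ b\le R\}$ for large $R$. The first term of (2) can only decrease. The second is dominated, by (6), through the term $\eta b_0$.

*Step 3.* Now $v=e^{-\|y\|^2/2\varepsilon}b$ is integrable and supported in a ball. Mollifying and then discretizing gives $v_n=\pi_n*\mathcal N(0,\varepsilon s_nI)\to v$ in $L^1$. Here $s_n\to0$, and the $\pi_n$ are finitely supported in that ball and converge weakly to $v$. Similarly, choose scalar mixtures $u_n\to u$ in $L^1$. Pass to a subsequence along which both converge almost everywhere.

Set $b_n=e^{\|y\|^2/2\varepsilon}v_n$. By (4),
$$Gb_n(x)=e^{(s_n-1)\|x\|^2/2\varepsilon}\int e^{r^Tx/\varepsilon}d\pi_n(r)\longrightarrow Gb(x).$$
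Since $b_0$ dominates a component with a fixed $S\succ0$, the same formula gives $Gb_n\le C\,Gb_0$ uniformly for large $n$. Therefore
$$\frac{Gb_n+\eta Gb_0}{u_n+\eta u_0}\le\frac{C+\eta}{\eta}\,\frac{Gb_0}{u_0},\qquad b_n+\eta b_0\ge\eta b_0.$$
Condition (6) supplies the domination. Take $(u',b')=(u_n,b_n)$ for large $n$. ∎

*Proof of Theorem 1.* By (3) and (4), uniformly over unit vectors $e$,
$$-\phi(te)=\tfrac12t^2\Phi(e)+O(1+t),\qquad-\psi(te)=\tfrac12t^2\Psi(e)+O(1+t),$$
where
$$\Phi(e)=\max_ke^TS_ke+\min_le^T\Sigma_l^{-1}e-1,\qquad\Psi(e)=\min_ke^TS_k^{-1}e-1.$$

*Part (b).* Suppose some mixture pair has finite loss. Continuity and the definition of heavy directions give $\Phi\le0$ on $H_p$ and $\Psi\le0$ on $H_q$. Thus $x^TS_kx<1$ for all $k$ and all $x\in H_p$. For $e\in H_q$, some $k$ has $e^TS_k^{-1}e\le1$, so $e^TS_ke\ge1$ by Cauchy–Schwarz. Taking $T=S_k$ shows that $(p,q)$ is separated.

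*Part (a).* By Lemma A.1, it suffices to find a mixture pair that is an envelope. Subtracting multiples of $I$ and using compactness, choose $T_1,\dots,T_K\in\mathcal S$ such that $g(e)=\max_ke^TT_ke$ is negative on $H_p$ and positive on $H_q$. If $H_q$ is empty, use $T_1=-I$.

For some $\delta>0$, the open sets $U_p=\{g<-\delta\}$ and $U_q=\{g>\delta\}$ contain $H_p$ and $H_q$. Their complements are compact. Hence some $a>0$ makes $\overline f_1(a\|x\|^2)$ $p$-integrable outside $\mathrm{cone}(U_p)$, and $\overline f_2(a\|y\|^2)$ $q$-integrable outside $\mathrm{cone}(U_q)$.

Take $S_k=I+sT_k$ and a single $\Sigma=s^{-2}I$. Then $\Phi=sg+s^2$ and $\Psi=-sg+O(s^2)$. For small $s>0$, we have $\Phi\le-s\delta/2$ on $U_p$, $\Psi\le-s\delta/2$ on $U_q$, and $\Phi,\Psi\le a$ everywhere.

So $M-\phi$ is bounded above on $\mathrm{cone}(U_p)$, and is at most $a\|x\|^2$ for all large $x$. The same holds for $M-\psi$ with $U_q$. This proves (6). ∎

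### A.2 Tools for KL Penalties

**Lemma A.2 (The plan).** *If $\mathcal J^*<\infty$, the infimum is attained and the resulting plan $\gamma^*$ is unique. It satisfies $\gamma_x^*=A^*p$, $\gamma_y^*=B^*q$ and $\mathcal J^*=\lambda\|\gamma^*\|_1$.*

*Proof.* Take two pairs of potentials with finite loss, and let $\mathcal J_{\rm mid}$ be the loss of their average. Expanding the squares gives
$$\tau\!\int(\sqrt A-\sqrt{A'})^2dp+\tau\!\int(\sqrt B-\sqrt{B'})^2dq+\varepsilon\!\int(\sqrt\gamma-\sqrt{\gamma'})^2=\mathcal J+\mathcal J'-2\mathcal J_{\rm mid}.$$
Since $\mathcal J_{\rm mid}\ge\mathcal J^*$, this proves uniqueness. It also shows that the three square roots converge in $L^2$ along a minimizing sequence.

We may set the potentials to $-\infty$ outside $\{p>0\}$ and $\{q>0\}$, and assume convergence almost everywhere. On the product of these sets, $\gamma=(AB)^{-\tau/\varepsilon}G$ has a finite limit. Hence $A^*,B^*>0$, and they define a minimizer. Differentiating in bounded directions gives the marginal identities, and these give the value. ∎

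By the marginal identities, wherever (1) is finite it equals
$$\varepsilon\mathrm{KL}(\gamma\|\gamma^*)+\tau\mathrm{KL}(\gamma_x\|\gamma_x^*)+\tau\mathrm{KL}(\gamma_y\|\gamma_y^*)-\mathcal L^*.$$
This expression extends (1) to measures without a second moment, and $\gamma^*$ is its unique minimizer.

**Uniform deviations.** We use two published results.

- Suppose membership in a set is computed from $W$ real parameters with at most $t$ arithmetic operations, exponentials and comparisons. Then the class of such sets has VC dimension $O(t^2W^2)$. This is the Karpinski–Macintyre bound [15, Theorem 8.14].
- For a class of VC dimension at most $V$, with probability at least $1-4(2N+1)^Ve^{-N\delta}$, every member $D$ satisfies $p(D)\le p_N(D)+2\sqrt{p(D)\delta}$. Here $p_N$ is the empirical measure [16, Theorem 5.1].

By (3) and (4), the classes of sets $\{A>t\}$ and $\{B>t\}$ have $V\le C(K+L)^4$. Put $\delta_N=C(K+L)^4\log N/N$. There is an event $\Omega_N$ of probability at least $1-2/N$ on which all these sets satisfy
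$$p(D)\le p_N(D)+2\sqrt{\delta_N},\qquad p(D)\le2p_N(D)+4\delta_N,\tag{7}$$
and likewise for $q$.

Let $\mathcal J_M$ be (5) with $A,B$ replaced by $\min(A,M),\min(B,M)$. Integrating the first inequality over $t\in(0,M)$ gives, for every mixture pair,
$$\mathcal J_M\le\widehat{\mathcal J}+4\tau M\sqrt{\delta_N}\quad\text{on }\Omega_N.\tag{8}$$

**Lemma A.3 (From the loss to the plan).**

*(a) If $\mathcal J^*<\infty$, $\delta_N\to0$ and the fits satisfy $\widehat{\mathcal J}\le\mathcal J^*+o_P(1)$, then $\|\widehat\gamma-\gamma^*\|_1\to0$ in probability.*

*(b) A fit with $\widehat{\mathcal J}\ge2$ satisfies $c\widehat{\mathcal J}\le\|\widehat\gamma\|_1\le\widehat{\mathcal J}/\varepsilon$.*

*Proof.* (a) Put $C_*=2+2\varepsilon/\tau$. For $s,t>0$ and $z=(st)^{-\tau/\varepsilon}$,
$$\tau\min(s,C_*)+\tau\min(t,C_*)+\varepsilon z-\lambda\ge\varepsilon(\sqrt z-1)^2.$$
Indeed, the left side is at least $\varepsilon(z-1-\log z)$ if $s,t\le C_*$, and at least $\varepsilon(z+1)$ otherwise.

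Substitute $s=A/A^*$ and $t=B/B^*$, and integrate against $\gamma^*$. Add $\varepsilon\widehat\gamma(\{\gamma^*=0\})$ to both sides, and use $\min(A,C_*A^*)\le\min(A,M)+(C_*A^*-M)^+$. This gives
$$\varepsilon\int(\sqrt{\widehat\gamma}-\sqrt{\gamma^*})^2\le\mathcal J_M-\mathcal J^*+\tau\!\int(C_*A^*-M)^+dp+\tau\!\int(C_*B^*-M)^+dq.$$
Apply (8), and let $N\to\infty$ and then $M\to\infty$. Convergence of the square roots in $L^2$ implies convergence in $L^1$.

(b) Write $\widehat{\mathcal J}=\tau a_1+\tau a_2+\varepsilon z$, with $z=\|\widehat\gamma\|_1$. Rescaling the mixtures adds arbitrary constants to the potentials. This preserves $a_1^\tau a_2^\tau z^\varepsilon$ and can make $a_1=a_2=z$. Hence
$$\widehat{\mathcal J}/2\le\widehat{\mathcal J}-1/N\le\lambda(a_1^\tau a_2^\tau z^\varepsilon)^{1/\lambda}\le\lambda(\widehat{\mathcal J}/\tau)^{2\tau/\lambda}z^{\varepsilon/\lambda}.$$
This is the lower bound. The upper bound is immediate. ∎

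Finally, with $z^*=\|\gamma^*\|_1$ and $z=\|\widehat\gamma\|_1$, the triangle and log-sum inequalities give
$$\big|\|\widehat\gamma-\gamma^*\|_1-z\big|\le z^*,\qquad\mathrm{KL}(\gamma^*\|\widehat\gamma)\ge z-z^*-z^*\log(z/z^*).\tag{9}$$

### A.3 Proof of Theorem 2

For (a), Theorem 1 provides fixed mixture pairs with loss arbitrarily close to $\mathcal J^*$. By splitting components, each is admissible for large $N$. Apply the law of large numbers and Lemma A.3(a).

For (b), it suffices by (8) and Lemma A.3(b) to show that $\inf\mathcal J_M\to\infty$ as $M\to\infty$, with $K,L$ fixed. Suppose instead that $\mathcal J_n(u_n,b_n)\le C$ for all $n$.

Any sequence of Gaussian probability densities has a subsequence that either converges in its parameters to a nondegenerate Gaussian or tends to zero almost everywhere. Indeed, if the smallest eigenvalue tends to zero, each superlevel set lies in a slab of vanishing width, which gives local convergence to zero in measure. If that eigenvalue stays bounded below, an unbounded covariance or mean gives pointwise convergence to zero along a subsequence.

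The weights of $u_n$ are bounded. So we may assume $u_n\to u$ almost everywhere, where $u$ is zero or a mixture of at most $L$ Gaussians.

By Fatou's lemma, $\liminf A_n<\infty$ $p$-almost everywhere. Hence, for some $x_0$, the numbers $Gb_n(x_0)$ are bounded along a further subsequence. They are the masses of the Gaussian mixtures $G(x_0,\cdot)b_n$. Thus we may also assume $b_n\to b$ almost everywhere, where $b$ is zero or has the form (3).

Fatou's lemma gives $\int b^{-\varepsilon/\tau}dq<\infty$, so $b\ne0$. It also gives $\liminf Gb_n\ge Gb>0$, and then $\int(Gb/u)^{\varepsilon/\tau}dp<\infty$, so $u\ne0$. This is a mixture pair with finite loss, contradicting Theorem 1(b). ∎

### A.4 Proof of Proposition 3

Choose $a>\varepsilon d/2\tau$, with $a<\nu$ under (P), and take $\phi=\psi=-\tau a\log(1+\|\cdot\|)$. Then $A,B$ are integrable. The inequality $1+\|x\|\le(1+\|y\|)(1+\|x-y\|)$ gives
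$$\|\gamma\|_1\le C\int(1+\|x\|)^{-2\tau a/\varepsilon}dx<\infty.$$

For the converse, and for the rest of the appendix, let $Q_R=[R,2R]^d$ for positive integers $R$. Partition it into $R^d$ unit cubes. On $Q_R$,
$$p,q\ge\mu(R)R^{-d},\qquad\mu(R)=\begin{cases}cR^{-\nu}&\text{under (P)},\\ e^{-CR^\kappa}&\text{under (E)}.\end{cases}\tag{10}$$

For a probability density $\pi$, set
$$F(\pi)=\int\big(\tfrac12\|x-y\|^2+\varepsilon\log\pi\big)d\pi+\tau\mathrm{KL}(\pi_x\|p)+\tau\mathrm{KL}(\pi_y\|q).$$
Minimizing (1) over multiples of $\pi$ gives $2\tau-\lambda e^{-F(\pi)/\lambda}$.

Let $\pi_R$ be uniform on the union of the sets $D\times D$, where $D$ ranges over the unit cubes of $Q_R$. If $\Lambda\le1$, then (10) gives $F(\pi_R)\le C+\varepsilon d(\Lambda-1)\log R\le C$. The cubes $Q_2,Q_4,\dots,Q_{2^n}$ have disjoint interiors. So the average of the corresponding plans has $F\le C-\lambda\log n\to-\infty$. ∎

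### A.5 Two Lemmas on Widths

Define the *width* of a Gaussian probability density $g$ by $\sigma=(\sup g)^{-1/d}$. The ellipsoid $\{g\ge1/Y\}$ has volume $C_d\sigma^d(\log(Y/\sigma^d))_+^{d/2}$. Consequently,
$$\mathrm{vol}\{g\ge1/Y\}\le C\bar\sigma^d(\log Y)^{d/2}\quad\text{if }Y\ge2\text{ and }\bar\sigma\ge\max(\sigma,1).\tag{11}$$
Order the widths of the components of $u$ as $\sigma_1\le\dots\le\sigma_L$. The constants in this subsection do not depend on $K$ or $L$.

**Lemma A.4 (Widths cannot jump too far).** *Work on $\Omega_N$. Suppose a mixture pair has $\widehat{\mathcal J}\le E$, where $E\ge2$, and that $\mu(R)\ge64\delta_N$. Put*
$$w=\Big(\frac{\tau\mu(R)}{32E}\Big)^{\tau/\varepsilon},\qquad X(R)=E^{\lambda/\varepsilon}\mu(R)^{-2\tau/\varepsilon}.$$

*(a) Each of the inequalities $e^{\phi/\varepsilon}\ge w$ and $b\ge w$ holds on at least $7/8$ of $Q_R$.*

*(b) There is a constant $C_1\ge1$ with the following property. If $0\le n\le L$, $\bar\sigma\ge\max(1,\sigma_1,\dots,\sigma_n)$ and $R\ge C_1n^2\bar\sigma\sqrt{\log X(R)}$, then $n<L$ and $\sigma_{n+1}\le C_1X(R)^{1/d}$.*

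*Proof.* (a) Markov's inequality for $p_N$ and (7) give
$$p\Big(A>\frac{32E}{\tau\mu(R)}\Big)\le\frac{\mu(R)}{16}+4\delta_N\le\frac{\mu(R)}8.$$
Apply (10). The argument for $B$ is the same.

(b) In at least $3/4$ of the unit cubes, $b\ge w$ on at least half the volume. Throughout these cubes, $Gb\ge\frac12e^{-d/2\varepsilon}w$. Hence $u\ge m:=\frac12e^{-d/2\varepsilon}w^2$ on at least half of $Q_R$. Also $\|u\|_1/m\le CX(R)$.

For $n\ge1$, (11) bounds the set where any of the first $n$ weighted components exceeds $m/2n$. Its volume is at most $Cn\bar\sigma^d(\log(nX(R)))^{d/2}$, which is below $R^d/2$ when $C_1$ is large.

So at some point the remaining components contribute at least $m/2$. This also holds for $n=0$. It follows that $n<L$ and $\|u\|_1\sigma_{n+1}^{-d}\ge m/2$. ∎

**Lemma A.5 (A matching construction).** *Take finite or infinite sequences $1\le R_1\le R_2\le\cdots$ and $w_l>0$, with $w_{l+1}\le w_l/2$. Set*
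$$g_l(y)=e^{-\|y\|^2/2\varepsilon R_l^2},\qquad b^{(n)}=\sum_{l\le n}w_lg_l,\qquad u^{(n)}=\sum_{l\le n}w_l^2\,Gg_l,$$
*and let $b_0,u_0$ be the full sums. Then $(u^{(n)},b^{(n)})$ is a mixture pair with scalar covariances and $K=L=n$, and $\|u_0\|_1\le C\sum_lw_l^2R_l^d$. For $n\ge l$, on the ball of radius $R_l$,*
$$b^{(n)}\ge cw_l,\qquad Gb_0/u^{(n)}\le C/w_l.\tag{12}$$

*Proof.* The function $g_l$ is a component of $b$ in (3) with $S=s_lI$, where $s_l=R_l^2/(1+R_l^2)\in[\frac12,1)$. Moreover,
$$Gg_l(x)=(2\pi\varepsilon s_l)^{d/2}e^{-\|x\|^2/2\varepsilon(1+R_l^2)}.$$
This function is at most $C$ and has integral $(2\pi\varepsilon R_l)^d$. On the ball, $g_l,Gg_l\ge c$, so $b^{(n)}\ge cw_l$ and $u^{(n)}\ge cw_l^2$. Splitting $Gb_0$ at index $l$ gives $Gb_0\le u^{(n)}/w_l+Cw_l\le Cu^{(n)}/w_l$. ∎

### A.6 Proof of Theorem 4

Write $\rho=\rho_L$ and $j=\lambda\rho/(\varepsilon d)$. Set $t_0=0$ and $t_{l+1}=\Lambda t_l+j$. The definition of $\rho$ says exactly that $t_L=1/\nu$.

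*Step 1: upper bound for $K\ge L$.* Put $E_0=(N\log N)^\rho$. For large $N$, apply Lemma A.5 with $L$ components and
$$R_l=(N\log N)^{t_l},\qquad w_l=(E_0R_{l-1}^\nu)^{-\tau/\varepsilon}.$$
Then $w_l^2R_l^d=E_0$, so the mass is at most $CE_0$.

By (12), $A,B\le CE_0R_{l-1}^\nu$ on the ball of radius $R_l$. The probability outside radius $R_{l-1}$ is at most $CR_{l-1}^{-\nu}$. Summing over the first ball and the subsequent shells, the integrals of $A$ and $B$ over the ball of radius $R_L$ are at most $CE_0$.

That ball contains both samples with probability tending to 1. By Markov's inequality, every fit then satisfies
$$\widehat{\mathcal J}\le E_0\log N=N^{\rho+o(1)}\tag{13}$$
with probability tending to 1.

*Step 2: lower bound.* The remaining argument is deterministic. Take any sequence of samples in $\Omega_N$, also satisfying (13) if $K\ge L$. It suffices to prove the claims along a further subsequence of every subsequence.

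Put $E=\max(\widehat{\mathcal J},2)$. We may assume that $\log_NE\to\rho'$ and $\log_N\max(\sigma_l,1)\to y_l$, with limits in $[0,\infty]$. Set $y_0=0$. We show that $\rho'\ge\rho$, so suppose $\rho'<\infty$ and write $j'=\lambda\rho'/(\varepsilon d)$.

If $y_n<1/\nu$, apply Lemma A.4(b) with $R=\lceil N^t\rceil$ and $y_n<t<1/\nu$. Its hypotheses hold for large $N$, since $\delta_N=O(\log N/N)$. Letting $t\downarrow y_n$ gives
$$n<L,\qquad y_{n+1}\le\Lambda y_n+j'.$$
There is therefore a first index $n\le L$ with $y_n\ge1/\nu$, and
$$1/\nu\le y_n\le j'(1+\Lambda+\dots+\Lambda^{n-1}).$$
Thus $j'\ge j$, that is, $\rho'\ge\rho$. Lemma A.3(b) and (9) prove (a).

If $K\ge L$, then (13) gives $\rho'=\rho$, and all these inequalities must be equalities. Hence
$$\|u\|_1=N^{\rho+o(1)},\qquad\sigma_l=N^{t_l+o(1)}\quad(1\le l\le L).\tag{14}$$
With (9), this gives the exponent in (b). Also $u/\|u\|_1\le\sigma_1^{-d}\to0$, so the normalized marginal gives vanishing mass to every fixed ball. This proves the total variation claim.

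*Step 3: the size of $b$ at each scale.* Let $K=L$ and $h(t)=\frac\tau\varepsilon(\rho+\nu t)$. Then $2h(t_l)=dt_{l+1}-\rho$. Fix $0\le l<L$ and $t\in(t_l,t_{l+1})$, and put $R=\lceil N^t\rceil$.

By (14), the components of $u$ with index above $l$ contribute at most $N^{-2h(t_l)+o(1)}$ everywhere. By (11), the others contribute at most $N^{-2h(t_l)}$ outside a set of volume $o(R^d)$.

In Lemma A.4(a), $w=N^{-h(t)+o(1)}$. Thus, on at least $3/4$ of $Q_R$,
$$Gb=ue^{-\phi/\varepsilon}\le N^{h(t)-2h(t_l)+o(1)}.$$
If a unit cube contains such a point $x$, the integral of $b$ over it is at most $e^{d/2\varepsilon}Gb(x)$. By Markov's inequality, $b$ obeys the same asymptotic upper bound on at least $3/8$ of $Q_R$. Combining this with $b\ge w$ on $7/8$ of $Q_R$, we obtain
$$|\log_Nb+h(t_l)|\le h(t)-h(t_l)+o(1)\tag{15}$$
on at least a quarter of $Q_R$.

*Step 4: every component becomes flat.* Write $b=\sum_ke^{P_k}$, with $P_k$ of degree at most two. Since $\max_kP_k$ is within $\log K$ of $\log b$, some $P_k$ satisfies (15), with $P_k/\log N$ in place of $\log_Nb$, on a fraction at least $1/4K$ of $Q_R$.

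Choose $\eta>0$ so that the numbers $h(t_0),\dots,h(t_{L-1})$ are more than $3\eta$ apart. For each $l$, choose $K+1$ distinct values $t\in(t_l,t_{l+1})$ with $h(t)-h(t_l)\le\eta$. Along a subsequence, two of them, $t<t'$, select the same index $k=k(l)$.

The Remez inequality [17] bounds the coefficients of a polynomial of degree at most two by a constant times its supremum on any subset of $[1,2]^d$ of volume at least $1/4K$. Rescaling at $R'=\lceil N^{t'}\rceil$ gives
$$\|\nabla P_k(0)\|\le\frac{C\log N}{R'},\qquad\|\nabla^2P_k\|\le\frac{C\log N}{R'^2}.\tag{16}$$
Hence $P_k-P_k(0)\to0$ uniformly on the cube $Q_{\lceil N^t\rceil}$. Using (15) at this smaller scale,
$$|P_k(0)/\log N+h(t_l)|\le\eta+o(1).$$

Different values of $l$ therefore give different indices $k(l)$. Since $K=L$, every component satisfies (16). Finally, $\varepsilon\nabla^2P_k=I-S_k^{-1}$ and $\varepsilon\nabla P_k(0)=S_k^{-1}r_k$. Thus $S_k\to I$ and $r_k\to0$. ∎

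### A.7 Proof of Theorem 5

Here $\delta_N\le N^{-1/6}$ for large $N$.

*Part (a).* Fix $E\ge2$. We show that, on $\Omega_N$, a mixture pair with $\widehat{\mathcal J}\le E$ must have $L\ge\ell(N)-C$, where $C$ depends on $E$. The claim then follows from Lemma A.3(b) and (9).

Suppose an increasing integer sequence $R_0,R_1,\dots$ satisfies
$$R_n\ge C_1^2n^2X(R_{n-1})^{1/d}\sqrt{\log X(R_n)}\qquad(n\ge1).\tag{17}$$
By induction, Lemma A.4(b) gives $L>n$ and $\sigma_{n+1}\le C_1X(R_n)^{1/d}$ for as long as $\mu(R_n)\ge64\delta_N$. Hence
$$\mu(R_L)<64N^{-1/6}.\tag{18}$$

Under (P), $X(R)^{1/d}=CR^\Lambda$. Take $R_n=\lceil e^{s_n}\rceil$ with $s_n=D(2\Lambda^n-\Lambda^{n/2})$. For a large constant $D$,
$$s_n-\Lambda s_{n-1}=D(\sqrt\Lambda-1)\Lambda^{n/2}\ge C(n+\log D),$$
which gives (17). Now (18) implies $\Lambda^L\ge c\log N$, as required.

Under (E), $\log X(R)\le CR^\kappa$. Since $\kappa<2$, the sequence $R_n=\lceil\exp(R_{n-1}^2)\rceil$ satisfies (17) for large $R_0$. It also satisfies $\log(4R_n^2)\le4R_{n-1}^2$, so $\log^*R_L\le L+C$. By (18), $R_L\ge c(\log N)^{1/\kappa}$. Hence $L\ge\log^*N-C$.

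*Part (b), Step 1: an infinite envelope.* The tails of $p,q$ outside radius $R$ are at most $C\zeta(R)$, where $\zeta(R)=R^{-\nu}$ under (P) and $\zeta(R)=e^{-cR^\kappa}$ under (E). Apply Lemma A.5 with $w_l=(2^l\zeta(R_{l-1}))^{\tau/\varepsilon}$ and
$$\log R_l=\Lambda^l+Dl\quad\text{under (P)},\qquad R_0=D,\ \ R_l=\exp(R_{l-1}^{\kappa/2})\quad\text{under (E)}.$$
For large $D$, we have $w_{l+1}\le w_l/2$ and
$$\sum_lw_l^2R_l^d=\sum_l4^{l\tau/\varepsilon}\zeta(R_{l-1})^{2\tau/\varepsilon}R_l^d<\infty.$$
Under (P), this follows from $R_l/R_{l-1}^\Lambda=e^{D\Lambda-D(\Lambda-1)l}$. Under (E), the factor $e^{-cR_{l-1}^\kappa}$ dominates.

Let $l(x)$ be the first index $l\ge1$ with $\|x\|\le R_l$, and put $W(x)=w_{l(x)}^{-\varepsilon/\tau}$. The $l$-th shell contributes at most $C2^{-l}$ to $\int W\,d(p+q)$, so this integral is finite. By (12), $(u_0,b_0)$ is an envelope.

*Step 2: truncation.* There is an integer $n=n(N)=\ell(N)+O(1)$ with $R_n\ge N$. This is immediate under (P). Under (E), it follows because $z_l=R_l^{\kappa/4}$ satisfies $z_l\ge e^{z_{l-1}}$. Both samples lie in the ball of radius $R_n$ with probability tending to 1.

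Fix $\delta>0$, and take $u',b',\eta$ from Lemma A.1. The mixture pair
$$(u'+\eta u^{(n)},\ b'+\eta b^{(n)})$$
has $\ell(N)+O(1)$ components in each mixture, so it is admissible for large $N$. Let $A_n,B_n$ be its loss functions, and $A_\infty,B_\infty$ those of the untruncated pair.

By (12) and $Gb'\le C\,Gb_0$, we have $A_n,B_n\le CW$ on the ball of radius $R_n$. Dominated convergence gives $A_n\mathbf 1\{\|x\|\le R_n\}\to A_\infty$ in $L^1(p)$, and likewise for $B_n$ in $L^1(q)$. The masses converge as well.

By the law of large numbers, the empirical loss of this pair converges in probability to a number below $\mathcal J^*+\delta$. Since $\delta$ is arbitrary, Lemma A.3(a) completes the proof. ∎
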